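# A Direct Proof of the Optimality Conditions in the Mayer Problem for Second Order Inclusions with Initial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Çiçek and Mahmudov that the Euler–Lagrange inclusion and the transversality conditions imply optimality in the convex Mayer problem for a second order differential inclusion. The proof differentiates one scalar function. It uses no Hamiltonian, no argmaximum hypothesis and no theorem of convex analysis. For the convex discrete and discrete-approximation problems, with a cost continuous at some feasible endpoint, we derive the necessary conditions from one supporting hyperplane. These conditions are sufficient when the cost multiplier equals one. That value can be secured by a regularity condition which includes the initial sets.

**Keywords:** Mayer problem, second order inclusion, locally adjoint mapping, Euler–Lagrange inclusion, transversality

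## 1 Introduction

Second order inclusions describe controlled systems whose admissible accelerations depend on position and velocity. Optimality conditions for such systems, with set constraints on the initial data, were obtained by Çiçek and Mahmudov [1] within the theory of locally adjoint mappings [3]. Duality results and higher order versions are given in [4,5,6].

Let $F$ be a multivalued mapping from $\mathbb R^{2n}$ to $\mathbb R^n$, let $\varphi:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ be proper, and let $M,N\subset\mathbb R^n$. The problem of [1] is

$$\text{minimize }\ \varphi(x(1),x'(1)),\tag{1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. }t\in[0,1],\tag{2}$$
$$x(0)\in M,\qquad x'(0)\in N.\tag{3}$$

An arc is *feasible* if $x$ and $x'$ are absolutely continuous and (2), (3) hold. The problem is *convex* if $\varphi$, $M$, $N$ and $\operatorname{gph}F=\{(x,u,v):v\in F(x,u)\}$ are convex.

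The main theorem of [1], Theorem 4.1 there, is a sufficient condition for the convex problem (1)–(3). Its proof has three stages:

1. A theorem from [3] converts the adjoint inclusion into a subdifferential inclusion for the Hamiltonian.
2. An argmaximum hypothesis removes the Hamiltonian again.
3. The resulting inequality is rewritten through derivatives and integrated, and six boundary terms are regrouped.

The later proofs in [5, Theorem 3.1] and [6, Theorem 3.1] follow the same route.

In Section 4 we omit the first two stages and replace the third by one use of the product rule. The three hypotheses say that a single scalar function starts nonnegative, never decreases, and ends no higher than the difference of the costs. That section needs only definitions (4)–(6) below and can be read first.

Pairing an adjoint arc with the difference of two trajectories is a classical idea for first order systems; see Mangasarian [7], Rockafellar [9], and Leitmann and Stalford [2]. Inequalities taken directly over the graph also occur in the weak duality estimates of [5,6]. We claim no new principle. Our point is that the classical idea applies to the second order conditions as they stand, so the intermediate apparatus can be dropped.

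Most of [1] is devoted to the discrete results from which the continuous conditions were found. Sections 2 and 3 shorten the convex part of that derivation as well. One lemma replaces the dual cone calculations, the multiplier rule for an intersection, the auxiliary mapping and the equivalence theorems of [1]. The lemma uses the standard perturbation method of convex duality; see Rockafellar and Wets [10] for closely related first order results in discrete time. We do not treat the non-convex results of [1] that rest on local tents.

For a set $E$, a point $z\in E$, and a proper function $f$ finite at $z$, put

$$K_E^*(z)=\{z^*:\langle z^*,y-z\rangle\ge0\ \text{ for all }y\in E\},\tag{4}$$
$$\partial f(z)=\{z^*:\langle z^*,y-z\rangle\le f(y)-f(z)\ \text{ for all }y\}.\tag{5}$$

For convex $E$, the set (4) is the dual of the cone of tangent directions $\operatorname{cone}(E-z)$. The *locally adjoint mapping* (LAM) $F^*$ is defined in [1] by the requirement $(x^*,u^*,-v^*)\in K^*_{\operatorname{gph}F}(x,u,v)$. Written out, $(x^*,u^*)\in F^*(v^*;(x,u,v))$ means

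$$\langle x^*,x_1-x\rangle+\langle u^*,u_1-u\rangle-\langle v^*,v_1-v\rangle\ge0\quad\text{for all }(x_1,u_1,v_1)\in\operatorname{gph}F.\tag{6}$$

We write $\operatorname{int}$ and $\operatorname{ri}$ for the interior and the relative interior. Continuity at a point includes finiteness there, and $0\cdot\partial f(z)$ means $\{0\}$.

The discrete problem, with $T\ge2$, is

$$\text{minimize }\ g(x_{T-1},x_T),\tag{7}$$
$$x_{t+2}\in F(x_t,x_{t+1}),\quad t=0,\dots,T-2,\tag{8}$$
$$x_0\in M,\qquad x_1-x_0\in N.\tag{9}$$

It is *convex* if $g$ is proper and convex and $M$, $N$, $\operatorname{gph}F$ are convex.

**Definition 1.1.** Points $y_0\in E_0,\dots,y_m\in E_m$ of convex sets are *regularly placed* if one of the following holds:

(i) $y_j\in\operatorname{ri}E_j$ for every $j$;

(ii) $y_j\in\operatorname{int}E_j$ for every $j$ with at most one exception.

The regularity condition of [1] imposes this on the triples in $\operatorname{gph}F$ only. We shall impose it on the initial data too, as is done in [4, Definition 2.4]. Example 2.1 shows that the initial data cannot be left out.

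## 2 Necessary and Sufficient Conditions for the Discrete Problem

We quote one result, the supporting hyperplane theorem [8, Corollary 11.6.2]: *if $C$ is a convex subset of a Euclidean space and $c\in C\setminus\operatorname{ri}C$, then some linear form that is not constant on $C$ attains its minimum over $C$ at $c$.*

Let $S\subset\mathbb R^{2n}$ and $G\subset\mathbb R^{3n}$ be convex, let $A,B:\mathbb R^{3n}\to\mathbb R^{2n}$ be linear and onto, and let $f$ be a proper convex function on $\mathbb R^{2n}$. A *process* is a family $z_0,\dots,z_m,w_0,\dots,w_{m-1}$, where $m\ge1$, such that

$$z_0\in S,\qquad w_k\in G,\quad Aw_k=z_k,\quad Bw_k=z_{k+1}\quad(0\le k<m).$$

Its cost is $f(z_m)$. For a process $(\tilde z,\tilde w)$ consider the conditions

$$p_0\in K_S^*(\tilde z_0),\qquad B^{\top}p_{k+1}-A^{\top}p_k\in K_G^*(\tilde w_k)\quad(0\le k<m),\tag{10}$$
$$p_m\in\lambda\,\partial f(\tilde z_m).\tag{11}$$

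**Lemma 2.1.**

(a) If (10), (11) hold with $\lambda=1$, then $(\tilde z,\tilde w)$ is optimal.

(b) Let $(\tilde z,\tilde w)$ be optimal, and let $f$ be continuous at $z_m^0$ for some process $(z^0,w^0)$. Then (10), (11) hold with $\lambda\in\{0,1\}$ and $(\lambda,p_0,\dots,p_m)\ne0$.

(c) If in (b) the points $z^0_0\in S$ and $w^0_0,\dots,w^0_{m-1}\in G$ are regularly placed, one can take $\lambda=1$.

**Proof.** (a) For any process put $W_k=\langle p_k,z_k-\tilde z_k\rangle$. Then $W_{k+1}-W_k=\langle B^{\top}p_{k+1}-A^{\top}p_k,\,w_k-\tilde w_k\rangle$, so (10) gives

$$0\le W_0\le W_1\le\dots\le W_m.\tag{12}$$

By (11) with $\lambda=1$, we have $W_m\le f(z_m)-f(\tilde z_m)$.

(b) The optimal cost $\alpha=f(\tilde z_m)$ is finite. Let $C$ be the convex set of all vectors

$$(s-Aw_0,\ Bw_0-Aw_1,\ \dots,\ Bw_{m-1}-z,\ r),$$

where $s\in S$, $w_k\in G$ and the pair $(z,r)$ with $r\ge f(z)$ are chosen independently. The point $(0,r)$ lies in $C$ exactly when some process has cost at most $r$, that is, when $r\ge\alpha$. Hence $(0,\alpha)\in C\setminus\operatorname{ri}C$.

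Take a linear form $(p_0,\dots,p_m,\lambda)$ that is not constant on $C$ and is minimal there at $(0,\alpha)$. Since $(0,\alpha+1)\in C$, we have $\lambda\ge0$, and we rescale so that $\lambda\in\{0,1\}$. The value of the form on the vector above is

$$\langle p_0,s\rangle+\sum_{k=0}^{m-1}\langle B^{\top}p_{k+1}-A^{\top}p_k,\,w_k\rangle+\big(\lambda r-\langle p_m,z\rangle\big).\tag{13}$$

The summands depend on independent variables, so each is minimal at the corresponding part of $(\tilde z_0,\tilde w,(\tilde z_m,\alpha))$. This gives (10) and

$$\langle p_m,z-\tilde z_m\rangle\le\lambda\,(f(z)-\alpha)\quad\text{for all }z\in\operatorname{dom}f.$$

For $\lambda=1$ this is (11). For $\lambda=0$, compare it with $\langle p_m,z_m^0-\tilde z_m\rangle\ge0$, which follows from (12). The form $p_m$ then attains its maximum over $\operatorname{dom}f$ at the interior point $z_m^0$. Thus $p_m=0$, which is again (11).

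(c) Suppose that $\lambda=0$ in the construction above. Then $p_m=0$, so all terms of (12) vanish along $(z^0,w^0)$. Therefore $p_0$ is minimal over $S$ at $z_0^0$, and $B^{\top}p_{k+1}-A^{\top}p_k$ is minimal over $G$ at $w_k^0$.

A linear form that is minimal at a relative interior point of a set is constant on the set. So in case (i) of Definition 1.1 the expression (13) is constant, a contradiction.

A linear form that is minimal at an interior point is zero. So in case (ii) at most one of the equations $p_0=0$ and $B^{\top}p_{k+1}=A^{\top}p_k$, $0\le k<m$, fails. Both transposes are injective. Working backward from $p_m=0$, and forward from $p_0=0$ when that equation holds, we find that every $p_k$ is zero. This is again a contradiction. ∎

The next theorem corresponds to Theorem 2.1 of [1].

**Theorem 2.1.** Let problem (7)–(9) be convex, and let $g$ be continuous at $(x^0_{T-1},x^0_T)$ for some feasible trajectory $\{x^0_t\}$. If $\{\tilde x_t\}$ is optimal, there are $\lambda\in\{0,1\}$ and vectors $x_0^*,\dots,x_T^*,u_0^*,\dots,u_{T-1}^*$, not all zero together, such that

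(i) $(x_t^*-u_t^*,\,u_{t+1}^*)\in F^*(x_{t+2}^*;(\tilde x_t,\tilde x_{t+1},\tilde x_{t+2}))$ for $t=0,\dots,T-2$;

(ii) $(u_{T-1}^*-x_{T-1}^*,\,-x_T^*)\in\lambda\,\partial g(\tilde x_{T-1},\tilde x_T)$;

(iii) $u_0^*\in K_M^*(\tilde x_0)$, $\ -x_0^*-x_1^*\in K_M^*(\tilde x_0)$, $\ -x_1^*\in K_N^*(\tilde x_1-\tilde x_0)$.

One can take $\lambda=1$ if the point $(x_0^0,x_1^0-x_0^0)\in M\times N$ and the points $(x_t^0,x_{t+1}^0,x_{t+2}^0)\in\operatorname{gph}F$ are regularly placed. Conversely, a feasible trajectory satisfying (i)–(iii) with $\lambda=1$ is optimal.

**Proof.** Apply Lemma 2.1 with $m=T-1$, $f=g$, $G=\operatorname{gph}F$ and

$$A(x,u,v)=(x,u),\qquad B(x,u,v)=(u,v),\qquad S=\{(a,a+b):a\in M,\ b\in N\}.$$

Processes correspond to feasible trajectories through $z_t=(x_t,x_{t+1})$. The set $S$ is the image of $M\times N$ under a linear isomorphism, which preserves interiors and relative interiors.

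Every family $p_0,\dots,p_{T-1}$ can be written as $p_t=(u_t^*-x_t^*,\,-x_{t+1}^*)$ with $u_0^*=0$. For vectors of this form, whatever the value of $u_0^*$,

$$B^{\top}p_{t+1}-A^{\top}p_t=(x_t^*-u_t^*,\ u_{t+1}^*,\ -x_{t+2}^*),$$
$$\langle p_0,(a,a+b)\rangle=\langle u_0^*-x_0^*-x_1^*,a\rangle-\langle x_1^*,b\rangle.$$

So (10), (11) yield (i)–(iii) with $u_0^*=0$. Conversely, (i)–(iii) yield (10), (11) once the first two inclusions of (iii) are added together. ∎

**Example 2.1.** Let $n=T=2$, and let $e_1,e_2$ be the standard basis. Take

$$\operatorname{gph}F=\{(x,u,v):\langle e_2,x\rangle=0\},\quad M=\{x:|x-e_2|\le1\},\quad N=\{0\},\quad g(y,z)=\langle e_1,y\rangle+|z|^2.$$

The feasible trajectories are $(0,0,z)$, $z\in\mathbb R^2$, and all lie in $\operatorname{ri}\operatorname{gph}F$. Only $z=0$ is optimal. Yet each of them satisfies (i)–(iii) with $\lambda=0$, $x_0^*=-e_2$ and the other vectors zero.

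Nor is $\lambda=1$ possible. Condition (i) forces $u_1^*=0$ and $x_0^*-u_0^*\in\mathbb Re_2$, and (ii) then gives $x_1^*=-e_1$. So $u_0^*-x_0^*-x_1^*$ has first coordinate $1$, whereas (iii) places it in $K_M^*(0)=\mathbb R_+e_2$. Hence regularity of the graph alone gives neither sufficiency nor $\lambda=1$.

## 3 Necessary and Sufficient Conditions for the Discrete-approximation Problem

Put $\delta=1/T$, $\Delta x(t)=(x(t+\delta)-x(t))/\delta$ and $\Delta^2x=\Delta(\Delta x)$. For functions on the grid $\{0,\delta,\dots,1\}$, the approximation of (1)–(3) is

$$\text{minimize }\ \varphi(x(1-\delta),\Delta x(1-\delta)),\tag{14}$$
$$\Delta^2x(t)\in F(x(t),\Delta x(t)),\quad t=0,\delta,\dots,1-2\delta,\tag{15}$$
$$x(0)\in M,\qquad\Delta x(0)\in N.\tag{16}$$

This problem already has the form treated in Lemma 2.1, so it need not be converted into (7)–(9). The resulting theorem corresponds to Theorem 3.4 of [1], with the time arguments of formula (38) there.

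**Theorem 3.1.** Let problem (1)–(3) be convex. Let $\varphi$ be continuous at $(x^0(1-\delta),\Delta x^0(1-\delta))$ for some grid function $x^0$ satisfying (15), (16). If $\tilde x$ is optimal in (14)–(16), there are $\lambda\in\{0,1\}$ and functions $x^*$ on $\{0,\dots,1\}$ and $v^*$ on $\{0,\dots,1-\delta\}$, not all zero together and with $v^*(0)=0$, such that

(i) $\big(\Delta^2x^*(t)+\Delta v^*(t),\,v^*(t+\delta)\big)\in F^*\big(x^*(t+2\delta);(\tilde x(t),\Delta\tilde x(t),\Delta^2\tilde x(t))\big)$ for $t=0,\dots,1-2\delta$;

(ii) $\big(v^*(1-\delta)+\Delta x^*(1-\delta),\,-x^*(1)\big)\in\lambda\,\partial\varphi(\tilde x(1-\delta),\Delta\tilde x(1-\delta))$;

(iii) $v^*(0)+\Delta x^*(0)\in K_M^*(\tilde x(0))$ and $-x^*(\delta)\in K_N^*(\Delta\tilde x(0))$.

One can take $\lambda=1$ if the point $(x^0(0),\Delta x^0(0))\in M\times N$ and the points $(x^0(t),\Delta x^0(t),\Delta^2x^0(t))\in\operatorname{gph}F$ are regularly placed. Conversely, a feasible $\tilde x$ satisfying (i)–(iii) with $\lambda=1$ is optimal.

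**Proof.** Apply Lemma 2.1 with $m=T-1$, $f=\varphi$, $G=\operatorname{gph}F$, $S=M\times N$ and

$$A(x,u,v)=(x,u),\qquad B(x,u,v)=(x+\delta u,\ u+\delta v).$$

With $t=k\delta$, processes correspond to feasible grid functions through $z_k=(x(t),\Delta x(t))$. Write

$$p_k=\big(v^*(t)+\Delta x^*(t),\ -x^*(t+\delta)\big).$$

Every family $\{p_k\}$ has this form with $v^*(0)=0$. Indeed, the second components determine $x^*(\delta),\dots,x^*(1)$, and the first components then determine $x^*(0),v^*(\delta),\dots,v^*(1-\delta)$.

Since $A^{\top}(a,b)=(a,b,0)$ and $B^{\top}(a,b)=(a,\delta a+b,\delta b)$, we get

$$B^{\top}p_{k+1}-A^{\top}p_k=\delta\,\big(\Delta^2x^*(t)+\Delta v^*(t),\ v^*(t+\delta),\ -x^*(t+2\delta)\big).$$

Thus (10), (11) are equivalent to (i)–(iii). ∎

## 4 Sufficient Conditions for the Mayer Problem

We now prove the main theorem. Nothing from Sections 2 and 3 is used, and no regularity condition is required.

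**Theorem 4.1.** Let $\tilde x$ be a feasible arc of problem (1)–(3). Suppose that $x^*$, $x^{*\prime}$ and $v^*$ are absolutely continuous on $[0,1]$ and satisfy

(i) $\big(x^{*\prime\prime}(t)+v^{*\prime}(t),\,v^*(t)\big)\in F^*\big(x^*(t);(\tilde x(t),\tilde x'(t),\tilde x''(t))\big)$ for a.e. $t\in[0,1]$;

(ii) $\big(v^*(1)+x^{*\prime}(1),\,-x^*(1)\big)\in\partial\varphi(\tilde x(1),\tilde x'(1))$;

(iii) $v^*(0)+x^{*\prime}(0)\in K_M^*(\tilde x(0))$ and $-x^*(0)\in K_N^*(\tilde x'(0))$,

where $K^*$, $\partial$ and $F^*$ are given by (4)–(6). Then $\tilde x$ is optimal.

**Proof.** Let $x$ be any feasible arc. Put $h=x-\tilde x$ and

$$W=\langle v^*+x^{*\prime},\,h\rangle-\langle x^*,\,h'\rangle.$$

This function is absolutely continuous. In its derivative the two terms $\langle x^{*\prime},h'\rangle$ cancel, leaving

$$W'=\langle x^{*\prime\prime}+v^{*\prime},\,h\rangle+\langle v^*,h'\rangle-\langle x^*,h''\rangle\quad\text{a.e.}$$

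Since $(x,x',x'')\in\operatorname{gph}F$ a.e., condition (i) and definition (6) give $W'\ge0$ a.e. Hence

$$0\ \overset{\text{(iii)}}{\le}\ W(0)\ \le\ W(1)\ \overset{\text{(ii)}}{\le}\ \varphi(x(1),x'(1))-\varphi(\tilde x(1),\tilde x'(1)).\qquad∎$$

**Remark 4.1.** For convex data, (4)–(6) are the definitions of [1], so this proves Theorem 4.1 of [1] in full. That theorem has a fourth hypothesis: $\tilde x''(t)$ maximizes $\langle x^*(t),\cdot\rangle$ over $F(\tilde x(t),\tilde x'(t))$ for a.e. $t$. We did not use it, and it follows from (i) on taking $(x_1,u_1)=(x,u)$ in (6).

**Remark 4.2.** Convexity was not used either. For a non-convex mapping, [1] defines the LAM through $H(x,u,v^*)=\sup\{\langle v,v^*\rangle:v\in F(x,u)\}$. It requires $\langle v,v^*\rangle=H(x,u,v^*)$ and

$$H(x_1,u_1,v^*)-H(x,u,v^*)\le\langle x^*,x_1-x\rangle+\langle u^*,u_1-u\rangle\quad\text{for all }x_1,u_1.$$

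This implies (6), because $\langle v_1,v^*\rangle\le H(x_1,u_1,v^*)$ for every $v_1\in F(x_1,u_1)$. Theorem 4.1 therefore holds for non-convex problems with that LAM too, provided (ii) and (iii) are read as the global inequalities (5) and (4).
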